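\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BS}{\mathbb{S}}
\newcommand{\BA}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\Kt}{\mathcal{K}_\tau}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alb}{\underline{\alpha}}
\newcommand{\aub}{\overline{\alpha}}
\newcommand{\tmix}{t^{\mathsf{mix}}}
\newcommand{\reg}{\mathbf{regret}}
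\newcommand{\GPCS}{\texttt{GPC-Simplex}}
\newcommand{\GPCL}{\texttt{GPC-Levels}}
\newcommand{\MD}{\texttt{LazyMD}}

\title{Online Control in Population Dynamics:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Hazan, Lu, Rohatgi and Sun model a controlled population as a dynamical system on the simplex. Their main theorem asserts that an efficient deterministic controller has regret $\tilde O(L\tau^{7/2}\sqrt{dT})$ against linear policies with mixing time at most $\tau$. We replace their analysis by two lemmas of a few lines each.

The theorem also needs a correction. Its proof assumes that certain losses are convex, which can fail once the magnitude of the control may vary, and we show that every deterministic controller then has linear worst-case regret. Whenever the losses are convex, as they are for a fixed magnitude, our argument proves the theorem for the original algorithm, with $\tau^{5/2}$ in place of $\tau^{7/2}$. For all systems in the original statement, it gives expected regret $\tilde O(L\tau\sqrt{dT})$ for an efficient variant that chooses the magnitude at random.
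\end{abstract}

\section{Introduction}

A population divided into $d$ categories, such as the stages of a disease, is described by a point $x_t$ of the simplex $\Delta^d$. In the model of \citet{ghlrs}, a controller intervenes on a fraction of the population, the remainder follows a Markov chain, and an adversary adds new individuals:
\begin{equation}\label{eq:dyn}
x_{t+1}=f_t(x_t,u_t):=(1-\gamma_t)\big[(1-\|u_t\|_1)Ax_t+Bu_t\big]+\gamma_tw_t .
\end{equation}
We call the fraction $\|u_t\|_1$ the \emph{level} of the control. It must lie in a given interval $[\alb,\aub]$. The controller pays convex $L$-Lipschitz costs, revealed online, and is compared with the best linear policy under which the population mixes in time $\tau$. The main theorem of \citet[Theorem~7]{ghlrs} states that their algorithm \GPCS{} has regret $\tilde O(L\tau^{7/2}\sqrt{dT})$ over $T$ rounds.

The difficulty is that only the comparator is assumed to mix. The matrix $A$ need not, so it is unclear why the learner's own past decisions should be forgotten. The original proof expands the state in closed form and treats separately the cases where $A$ mixes quickly and slowly. It does so once to bound the effect of changing the policy, and again to bound a Lipschitz constant.

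\paragraph{A shorter approach.}
Under a common control of level $a$, the difference of two states is multiplied by $(1-\gamma_t)(1-a)A$. The transition matrix of every linear policy of level $a$ \emph{dominates $(1-a)A$ entrywise}. It follows that if one such policy mixes, then $(1-a)A$ contracts differences of distributions on the same time scale (Lemma~\ref{lem:dom}). After this, one linear recursion (Lemma~\ref{lem:track}) bounds all the error terms. The learner's state is never expanded in the parameters, and neither lemma has cases.

\subsection{Our Results}

\paragraph{What can be proved.}
The theorem is false exactly as stated. The dynamics \eqref{eq:dyn} contain the product of $\|u_t\|_1$ and $x_t$, so the losses that \GPCS{} passes to mirror descent need not be convex. The original proof uses their convexity without verifying it, and no deterministic algorithm avoids the problem.

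\begin{theorem}[Informal statement of Theorem~\ref{thm:lb}]
If $\alb<\aub$, every deterministic controller has regret at least $(\aub-\alb)^2T/4-1$ on some system with $d=3$, $\tau=2$ and $L=1$. Randomized controllers obey the same lower bound against an adaptive adversary.
\end{theorem}

\paragraph{Theoretical guarantees.}
We prove the claimed bound, with a better dependence on $\tau$, in both of the settings that this leaves open.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:orig}]
For every interval $[\alb,\aub]$, an efficient randomized controller has expected regret $\tilde O(L\tau\sqrt{dT})$ against an oblivious adversary. If $\alb=\aub$, this controller is deterministic and the adversary may be adaptive. The unmodified \GPCS{} has regret $\tilde O(L\tau^{5/2}\sqrt{dT})$ whenever its losses are convex, and in particular when $\alb=\aub$.
\end{theorem}

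\subsection{Related work}

\paragraph{Online non-stochastic control.}
Disturbance-action policies are due to \citet{agarwal}, who analyze them by online convex optimization with memory \citep{anava}. From \citet{ghlrs} we take the simplex version of these policies, the policy that approximates a given comparator, and the division of regret into three terms. We use none of their lemmas. \citet{lsz} treat partial observations with a fixed level, so our counterexample does not apply to their results.

For linear systems with unconstrained inputs, \citet{xu} bounds the total tracking error by the gaps between successive counterfactual states. The summed bound of Lemma~\ref{lem:track} and its use in Lemma~\ref{lem:mismatch} are the analogue of that argument for \eqref{eq:dyn}. Xu removes the error with a corrective input, which need not be admissible on the simplex. Lemma~\ref{lem:dom} shows that here the error decays without one.

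\paragraph{Mixing and limited switching.}
Combining slowly changing exponential weights with Markov chain contraction goes back to \citet{ekm}, who assume that all policies mix. Our rule for choosing the level is the lazy sampling idea of \citet{kv} and \citet{gvw}. It has been applied to finite sets of policies by \citet{abs} and \citet{nii}. The counterexample is in the spirit of the classical fact that deterministic forecasters fail for nonconvex losses \citep[Chapter~4]{cbl}.

\section{Definitions and setup}

\paragraph{Notation.}
From now on $\|\cdot\|$ is the $\ell_1$ norm of a vector, or the induced norm of a matrix, which is the largest $\ell_1$ norm of a column. Let $\BS^{m\times n}$ be the set of column-stochastic $m\times n$ matrices. For a closed interval $J\subseteq[0,1]$, let $\BS_J^{m\times n}:=\{aP: a\in J,\ P\in\BS^{m\times n}\}$, a compact convex set. We call $a=\|aP\|$ the level of $aP$. The \emph{Dobrushin coefficient} of a square matrix is
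\[
\delta(X):=\max\{\|Xv\| : \one^\top v=0,\ \|v\|=1\}=\tfrac12\max_{i,j}\|X(e_i-e_j)\|.
\]
It is a seminorm, it is at most $\|X\|$, and it is submultiplicative on stochastic matrices \citep{seneta}. We take $d,T\ge2$. The notation $\tilde O$ hides universal constants and powers of $\log T$.

\subsection{Dynamical systems}

\begin{definition}[Simplex LDS]
A \emph{simplex linear dynamical system} consists of matrices $A,B\in\BS^{d\times d}$, a control set $\MI=\{u\in\mathbb R^d_{\ge0}:\alb\le\|u\|\le\aub\}$ with $0\le\alb\le\aub\le1$, a state $x_1\in\Delta^d$, and sequences $\gamma_t\in[0,1]$, $w_t\in\Delta^d$ and $c_t:\Delta^d\times\MI\to\mathbb R$. A \emph{trajectory} is a sequence $(x_t,u_t)_{t\le T}$ that starts at $x_1$, has $u_t\in\MI$, and satisfies \eqref{eq:dyn}.
\end{definition}

The controller knows $A$, $B$ and $\MI$. In round $t$ it sees $x_t$, plays $u_t$, pays $c_t(x_t,u_t)$, and learns $c_t$, $\gamma_t$ and $x_{t+1}$. It can then solve \eqref{eq:dyn} for $\gamma_tw_t$. The sequences are fixed in advance unless we call the adversary adaptive. Running times count arithmetic operations and queries for values and subgradients of the costs.

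\begin{assumption}\label{asm}
Each $c_t$ is convex, and $|c_t(x,u)-c_t(x',u')|\le L(\|x-x'\|+\|u-u'\|)$.
\end{assumption}

\subsection{Comparator class and mixing conditions}

If $X\in\BS^{d\times d}$ has a unique stationary distribution $\pi$, its mixing time $\tmix(X)$ is the least $m$ with $\|X^m-\pi\one^\top\|\le1/4$. Otherwise it is infinite. For $j\ge1$ we have $X^{jm+r}-\pi\one^\top=X^r(X^m-\pi\one^\top)^j$, so
\begin{equation}\label{eq:mix}
\tmix(X)\le m\quad\Longrightarrow\quad \delta(X^k)\le\|X^k-\pi\one^\top\|\le4^{-\lfloor k/m\rfloor}\quad\text{for all }k\ge m.
\end{equation}
Conversely, $\delta(X^m)\le1/8$ implies $\tmix(X)\le m$, as one sees by applying $X^m$ to $p-\pi$ for $p\in\Delta^d$ and a stationary $\pi$.

\begin{definition}[Comparator class]
For $K\in\BS^{d\times d}_{[\alb,\aub]}$, let $\BA_K:=(1-\|K\|)A+BK$, and let $(x_t^K,u_t^K)$ be the trajectory with $u^K_t=Kx^K_t$. Set $\Kt:=\{K:\tmix(\BA_K)\le\tau\}$ and
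\[
\reg_{\Kt}:=\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{K\in\Kt}\sum_{t=1}^Tc_t(x^K_t,u^K_t).
\]
\end{definition}

We assume $\Kt\neq\emptyset$, as otherwise there is nothing to prove. Mixing times are integers, so we take $\tau$ to be a positive integer. Every controller has regret at most $4LT$, so we may assume $d,\tau\le T$ in running times and $\tilde O$ bounds.

\begin{definition}[Memory of a level]
For $a\in[0,1]$, let $\rho_k(a):=(1-a)^k\delta(A^k)$ and $\sigma(a):=\sum_{k\ge0}\rho_k(a)\in[1,\infty]$.
\end{definition}

Both quantities are nonincreasing in $a$. Since $\rho_k(a)\le(1-a)^k$ and $\rho_k(a)\le\rho_m(a)^{\lfloor k/m\rfloor}$,
\begin{equation}\label{eq:sigma}
\sigma(a)\le1/a,\qquad\text{and}\qquad \rho_m(a)\le2/3\ \Longrightarrow\ \sigma(a)\le3m.
\end{equation}

\section{Online Algorithm and Theoretical Guarantee}

\paragraph{Parametrization of policies.}
We write the policies of \citet{ghlrs} as a single matrix acting on a probability vector. Put $\gamma_0:=1$, $w_0:=x_1$, and $\gamma_s:=0$, $w_s:=0$ for $s<0$. The weights $\lambda_{t,i}:=\gamma_{t-i}\prod_{j=1}^{i-1}(1-\gamma_{t-j})$, $i\ge1$, sum to one by telescoping. Given a history length $H$, let $n:=dH+1$ and
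\[
z_t:=\Big(\sum_{i>H}\lambda_{t,i},\ \lambda_{t,1}w_{t-1},\ \dots,\ \lambda_{t,H}w_{t-H}\Big)\in\Delta^n .
\]
This vector is known before round $t$. A matrix $M\in\BS^{d\times n}_{[\alb,\aub]}$ defines the policy $u_t=Mz_t$, all of whose controls have level $\|M\|$. In the original notation, $M=[\,p,M^{[1]},\dots,M^{[H]}\,]$.

\paragraph{Loss functions.}
Let $x_t(M)$ be the state reached by following this policy from round $1$, and let
\[
\ell_t(M):=c_t\big(x_t(M),Mz_t\big).
\]
At a fixed level $a$ the dynamics are affine. Hence $P\mapsto x_t(aP)$ is affine on $\BS^{d\times n}$, and $P\mapsto\ell_t(aP)$ is convex. Convexity in $a$ can fail.

\paragraph{Algorithm description.}
Lazy mirror descent (\MD) on a domain $\BS_J^{m\times n}$, with step size $\eta$, plays
\[
M_t:=\operatorname*{arg\,min}_M\ F_t(M),\qquad F_t(M):=\frac{R(M)}\eta+\sum_{s<t}\langle g_s,M\rangle .
\]
Here $g_s$ is a subgradient of the $s$th loss at $M_s$, and $R(M):=\sum_{j=1}^n\sum_{i=0}^mM_{ij}\ln M_{ij}$ with $M_{0j}:=1-\sum_{i\ge1}M_{ij}$. On $\BS^{m\times n}$ this is exponential weights in each column.

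The original \GPCS{} runs one copy of \MD{} on $\BS^{d\times n}_{[a_0,\aub]}$ with losses $\ell_t$, and plays $u_t=M_tz_t$. Its parameters are, for a constant $c>0$,
\begin{equation}\label{eq:params}
a_0=\begin{cases}\alb&\text{if }\tmix(A)\le4\tau,\\ \max\{\alb,\min\{\aub,\frac1{96\tau}\}\}&\text{otherwise,}\end{cases}
\qquad
\eta=\frac{c\sqrt{dH\ln d}}{L\tau^2\log^2(T)\sqrt T}.
\end{equation}
The variant \GPCL{} (Algorithm~\ref{alg}) runs one copy for each level in a grid. It follows a random copy and seldom changes its choice. Throughout, $D:=n\ln(d+1)$.

\begin{algorithm}[t]
\caption{\GPCL}\label{alg}
\begin{algorithmic}[1]
\Require $A,B,\alb,\aub,\tau,L,T$.
\State Set $H:=\tau\lceil\ln T\rceil$ and $\eta:=\sqrt{D/(\tau T)}/(5L)$.
\State Set $\MG:=\{a\in[\alb,\aub]: T(\aub-a)\in\mathbb Z,\ \rho_\tau(a)\le2/3\}$.
\State For each $a\in\MG$, start \MD{} on $\BS^{d\times n}$, with iterates $P^a_t$.
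\State Start \MD{} on the simplex $\BS^{|\MG|\times1}$, with iterates $q_t$. Draw $a_1\sim q_1$.
\For{$t=1,\dots,T$}
\State Play $u_t:=M_tz_t$, where $M_t:=a_tP_t^{a_t}$. Observe $c_t,\gamma_t,x_{t+1}$.
\State Update each $P_t^a$ with the loss $P\mapsto\ell_t(aP)$.
\State Update $q_t$ with the loss $q\mapsto\sum_aq(a)\,\ell_t(aP_t^a)$.
\State With probability $\min\{1,q_{t+1}(a_t)/q_t(a_t)\}$, keep $a_{t+1}:=a_t$.
\State Otherwise draw $a_{t+1}$ with probabilities proportional to $(q_{t+1}-q_t)_+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Main guarantees.}
The first theorem has the hypotheses and the comparator class of the original statement.

\begin{theorem}\label{thm:main}
On every simplex LDS satisfying Assumption~\ref{asm}, \GPCL{} runs in time $\mathrm{poly}(d,T)$ and satisfies
\[
\E\big[\reg_{\Kt}\big]\le37L\sqrt{\tau DT}=\tilde O\big(L\tau\sqrt{dT}\big).
\]
\end{theorem}

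If $\alb=\aub$, the grid is a single point. The algorithm is then deterministic, so the bound holds surely, even for an adaptive adversary. Remark~\ref{rem:whp} gives a high-probability bound in the general case. The second theorem concerns the original algorithm.

\begin{theorem}\label{thm:orig}
Let Assumption~\ref{asm} hold, and let $\tau\lceil\ln T\rceil\le H\le\tilde O(\tau)$.\footnote{The original choice $H=\tau\lceil\log(2LT^3)\rceil$ is in this range when $T^{-2}\le L\le\mathrm{poly}(T)$, and in particular once the costs are scaled to have $L=1$.} Suppose that each $\ell_t$ is convex on $\BS^{d\times n}_{[a_0,\aub]}$, which is always so if $\alb=\aub$. Then \GPCS{} runs in time $\mathrm{poly}(d,T)$ and satisfies $\reg_{\Kt}\le\tilde O(L\tau^{5/2}\sqrt{dT})$.
\end{theorem}

Both are proved in Appendix~\ref{app:ub}.

\paragraph{Lower bound.}
When the level can vary, Theorem~\ref{thm:main} needs both the randomization and the oblivious adversary, and Theorem~\ref{thm:orig} needs its convexity hypothesis.

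\begin{theorem}\label{thm:lb}
Let $0\le\alb<\aub\le1$, $d=3$ and $\gamma_t\equiv0$. There are $A,B,x_1$ and a rule for choosing a linear $1$-Lipschitz cost $c_t$ from the previous control $u_{t-1}$ such that every sequence of controls has
\[
\reg_{\mathcal K_2}\ge\tfrac14(\aub-\alb)^2\,T-1 .
\]
Consequently, each deterministic controller, including \GPCS{}, has at least this much regret on some cost sequence fixed in advance.
\end{theorem}

The proof is in Appendix~\ref{app:lb}.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:orig}}\label{app:ub}

\paragraph{Overview.}
As in the original analysis, we bound the regret of mirror descent (Lemma~\ref{lem:md}), the error of approximating a comparator by a matrix $M$ (Lemma~\ref{lem:approx}), and the mismatch between $\ell_t(M_t)$ and the cost actually paid (Lemma~\ref{lem:mismatch}). The last two, and the Lipschitz constant needed for the first, all come from the two lemmas of Section~\ref{sec:core}.

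\subsection{Preliminaries on mirror descent}

The following lemma and its proof are standard \citep{sss}.

\begin{lemma}[Mirror descent]\label{lem:md}
For convex $G$-Lipschitz losses $h_1,\dots,h_T$ on $\BS_J^{m\times n}$, the iterates of \MD{} satisfy, for every $M$ in the domain,
\[
\|M_{t+1}-M_t\|\le\eta G,\qquad \sum_{t=1}^T\big(h_t(M_t)-h_t(M)\big)\le\frac{n\ln(m+1)}\eta+\eta G^2T .
\]
\end{lemma}

\begin{proof}
The function $R$ takes values in $[-n\ln(m+1),0]$. It is $1$-strongly convex for $\|\cdot\|$, by Pinsker's inequality in each column. So $F_t(M)\ge F_t(M_t)+\|M-M_t\|^2/(2\eta)$. Adding this inequality for $F_t$ at $M_{t+1}$ and for $F_{t+1}$ at $M_t$ gives\footnote{For the second inequality, every subgradient at a relative interior point defines a $G$-Lipschitz linear function on the domain. When $J$ is a single point, all iterates lie in the relative interior. At a boundary iterate, we understand $g_t$ to be a limit of such subgradients, as the gradient of a smooth loss is.}
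\[
\|M_t-M_{t+1}\|^2/\eta\le\langle g_t,M_t-M_{t+1}\rangle\le G\|M_t-M_{t+1}\| .
\]
This proves the first claim and shows $\langle g_t,M_t-M_{t+1}\rangle\le\eta G^2$. Next, $\langle g_t,M_{t+1}\rangle\le F_{t+1}(M_{t+1})-F_t(M_t)$. Summing and using $F_{T+1}(M_{T+1})\le F_{T+1}(M)$ gives $\sum_t\langle g_t,M_{t+1}-M\rangle\le(R(M)-R(M_1))/\eta$. The second claim follows from $h_t(M_t)-h_t(M)\le\langle g_t,M_t-M\rangle$.
\end{proof}

\subsection{Domination and tracking}\label{sec:core}

\begin{lemma}[Domination]\label{lem:dom}
If $K\in\Kt$ and $\|K\|\le a\le1$, then $\rho_\tau(a)\le5/8$, and hence $\sigma(a)\le3\tau$.
\end{lemma}

\begin{proof}
Let $\theta:=(1-\|K\|)^\tau$. Since $\BA_K\ge(1-\|K\|)A$ entrywise, the matrix $N:=\BA_K^\tau-\theta A^\tau$ is nonnegative. Its columns sum to $1-\theta$, so $\delta(N)\le1-\theta$. Thus
\[
\delta(\theta A^\tau)\le\theta\qquad\text{and}\qquad\delta(\theta A^\tau)\le\delta(\BA_K^\tau)+\delta(N)\le\tfrac14+1-\theta .
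\]
Averaging the two bounds gives $\rho_\tau(a)\le\delta(\theta A^\tau)\le5/8$. Now apply \eqref{eq:sigma}.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Let $(x_t,u_t)$ be a trajectory whose levels are all at least $b$, where $\sigma(b)<\infty$. Let $y_1=x_1$ and $y_2,\dots,y_T\in\Delta^d$ be arbitrary, and put $\xi_t:=y_{t+1}-f_t(y_t,u_t)$. Then
\[
\max_{t\le T}\|y_t-x_t\|\le\sigma(b)\max_{t<T}\|\xi_t\|,\qquad
\sum_{t\le T}\|y_t-x_t\|\le\sigma(b)\sum_{t<T}\|\xi_t\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dyn},
\[
y_{t+1}-x_{t+1}=(1-\gamma_t)(1-\|u_t\|)A(y_t-x_t)+\xi_t .
\]
Each $\xi_t$ is a difference of two distributions, so its entries sum to zero. Unrolling therefore gives $\|y_t-x_t\|\le\sum_{s<t}\rho_{t-1-s}(b)\|\xi_s\|$, which implies both bounds.
\end{proof}

\begin{corollary}\label{cor:lip}
Let $(x_t,u_t)$ be as in Lemma~\ref{lem:track}, and let $(x'_t,u'_t)$ be a trajectory with $\|u_t-u'_t\|\le\varepsilon$ for all $t$. Then for all $t$,
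\[
\|x_t-x'_t\|\le2\sigma(b)\varepsilon,\qquad|c_t(x_t,u_t)-c_t(x'_t,u'_t)|\le3L\sigma(b)\varepsilon .
\]
In particular, for $M,M'\in\BS^{d\times n}_{[\alb,\aub]}$ with $\|M\|\ge b$,
\begin{equation}\label{eq:lip}
\|x_t(M)-x_t(M')\|\le2\sigma(b)\|M-M'\|,\qquad|\ell_t(M)-\ell_t(M')|\le3L\sigma(b)\|M-M'\| .
\end{equation}
\end{corollary}

\begin{proof}
Take $y_t=x'_t$. Then $\xi_t=(1-\gamma_t)\big[(\|u_t\|-\|u'_t\|)Ax'_t+B(u'_t-u_t)\big]$ has norm at most $2\varepsilon$. The bound on costs uses Assumption~\ref{asm} and $\sigma(b)\ge1$, and \eqref{eq:lip} uses $\|z_t\|=1$.
\end{proof}

\subsection{Approximation of linear policies}

\begin{lemma}[Approximation]\label{lem:approx}
Let $H\ge\tau\lceil\ln T\rceil$. For each $K\in\Kt$ there is $M^K\in\BS^{d\times n}_{[\alb,\aub]}$ of level $\|K\|$ such that
\[
\sum_{t=1}^T\ell_t(M^K)\le\sum_{t=1}^Tc_t(x^K_t,u^K_t)+9L\tau .
\]
\end{lemma}

\begin{proof}
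Let $\pi$ be the stationary distribution of $\BA_K$, and set $M^K:=K[\,\pi,I,\BA_K,\dots,\BA_K^{H-1}\,]$. The recursion $x^K_{t+1}=(1-\gamma_t)\BA_Kx^K_t+\gamma_tw_t$ gives $x_t^K=\sum_{i=1}^t\lambda_{t,i}\BA_K^{i-1}w_{t-i}$. By \eqref{eq:mix},
\[
\|u_t^K-M^Kz_t\|=\Big\|K\sum_{H<i\le t}\lambda_{t,i}\big(\BA_K^{i-1}w_{t-i}-\pi\big)\Big\|\le4^{-\lfloor H/\tau\rfloor}\le\frac1T .
\]
Apply Corollary~\ref{cor:lip} with $\varepsilon=1/T$ and $b=\|K\|$, for which $\sigma(b)\le3\tau$ by Lemma~\ref{lem:dom}.
\end{proof}

\subsection{Bounding the memory mismatch error}

\begin{lemma}[Memory mismatch]\label{lem:mismatch}
If the controller plays $u_t=M_tz_t$ with $\|M_t\|\ge b$ for all $t$, and $\sigma(b)<\infty$, then
\[
\sum_{t=1}^T\big(c_t(x_t,u_t)-\ell_t(M_t)\big)\le L\sigma(b)\sum_{t<T}\|x_{t+1}(M_{t+1})-x_{t+1}(M_t)\| .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:track} to $y_t:=x_t(M_t)$, noting that $f_t(y_t,u_t)=x_{t+1}(M_t)$ and $c_t(y_t,u_t)=\ell_t(M_t)$.
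\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eq:sigma}, each $a\in\MG$ has $\sigma(a)\le3\tau$ and $a\sigma(a)\le1$. So by \eqref{eq:lip}, the map $P\mapsto x_t(aP)$ is $2$-Lipschitz and the convex loss $P\mapsto\ell_t(aP)$ is $3L$-Lipschitz. Any two values of $c_t$ differ by at most $4L$, so the linear loss used to update $q_t$ is $2L$-Lipschitz on the simplex. Lemma~\ref{lem:md} thus applies to every copy of \MD{} with $G=3L$. Since $\ln(|\MG|+1)\le\ln(T+2)\le D$, each copy has regret at most $D/\eta+9\eta L^2T$ and moves by at most $3\eta L$ per round.

The functions $\ell_t$ do not depend on the random draws, and so neither do $P_t^a$ and $q_t$. The sampling rule is the maximal coupling of $q_t$ and $q_{t+1}$. Hence $a_t\sim q_t$ and $\Pr[a_{t+1}\ne a_t]=\frac12\|q_{t+1}-q_t\|\le\frac32\eta L$.

\emph{Approximation.} Fix $K\in\Kt$ and write $M^K=\|K\|P$ with $P\in\BS^{d\times n}$. By Lemma~\ref{lem:dom}, there is $a\in\MG$ with $\|K\|\le a\le\|K\|+1/T$. By \eqref{eq:lip}, $\ell_t(aP)\le\ell_t(M^K)+9L\tau/T$, so Lemma~\ref{lem:approx} gives
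\[
\sum_t\ell_t(aP)-\sum_tc_t(x^K_t,u^K_t)\le18L\tau .
\]

\emph{Mirror descent.} Compare $q_t$ with the point mass at $a$, and then $P_t^a$ with $P$:
\[
\E\sum_t\ell_t(M_t)-\sum_t\ell_t(aP)\le2D/\eta+18\eta L^2T .
\]

\emph{Mismatch.} The gap $\|x_{t+1}(M_{t+1})-x_{t+1}(M_t)\|$ is at most $6\eta L$ if $a_{t+1}=a_t$, and at most $2$ otherwise. Its expectation is thus at most $9\eta L$. Lemma~\ref{lem:mismatch} with $b=\min\MG$ gives
\[
\E\sum_t\big(c_t(x_t,u_t)-\ell_t(M_t)\big)\le27\eta L^2\tau T .
\]

Adding the three bounds, and using the choice of $\eta$ and $D\ge\tau$, we obtain
\[
\E[\reg_{\Kt}]\le2D/\eta+45\eta L^2\tau T+18L\tau\le37L\sqrt{\tau DT}.
\]
Finally, each round makes at most $T+2$ exponential-weights updates. The values and subgradients of $P\mapsto\ell_t(aP)$ come from replaying \eqref{eq:dyn} and applying the chain rule, which takes time $\mathrm{poly}(d,T)$.
\end{proof}

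\begin{remark}[High probability]\label{rem:whp}
For each $\zeta\in(0,1/2)$, \citet[Theorem~1]{at} give an algorithm for $N$ experts with oblivious losses in $[0,1]$ whose regret and number of switches are both $O(\sqrt{T\log N\log(1/\zeta)})$ with probability at least $1-\zeta$. Use it to choose $a_t$, after shifting the losses $\ell_t(aP_t^a)$ and dividing them by $4L$. Each switch adds at most $6L\tau$ in Lemma~\ref{lem:mismatch}. The same proof then gives regret $\tilde O\big(L\tau\sqrt{(d+\log(1/\zeta))T}\big)$ with probability at least $1-\zeta$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:orig}}

\begin{proof}
We first check that the threshold in \eqref{eq:params} satisfies
\begin{equation}\label{eq:a0}
\sigma:=\sigma(a_0)\le96\tau,\qquad\|K\|\ge a_0\quad\text{for all }K\in\Kt .
\end{equation}
For $\alb=\aub$ this is Lemma~\ref{lem:dom}. In general we follow the two branches of the definition. If $\tmix(A)\le4\tau$, then $a_0=\alb$, and $\sigma\le12\tau$ by \eqref{eq:mix} and \eqref{eq:sigma}. Otherwise, since $\|A-\BA_K\|\le2\|K\|$, every $K\in\Kt$ satisfies
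\[
\tfrac18<\delta(A^{4\tau})\le\delta(\BA_K^{4\tau})+4\tau\|A-\BA_K\|\le\tfrac1{256}+8\tau\|K\| .
\]
So $\aub\ge\|K\|>1/(96\tau)$. Hence $a_0=\max\{\alb,1/(96\tau)\}\le\|K\|$ and $\sigma\le1/a_0\le96\tau$.

By \eqref{eq:lip}, the losses are $G$-Lipschitz with $G=3L\sigma$, and they are convex by hypothesis. By Lemma~\ref{lem:md} and \eqref{eq:lip}, each gap in Lemma~\ref{lem:mismatch} is at most $2\sigma\eta G$. By \eqref{eq:a0}, every $M^K$ lies in the domain. Lemmas~\ref{lem:md}, \ref{lem:approx} and~\ref{lem:mismatch} now give
\[
\reg_{\Kt}\le\Big(\frac D\eta+\eta G^2T\Big)+9L\tau+2L\sigma^2\eta GT=\frac D\eta+O\big(\eta L^2\tau^3T+L\tau\big).
\]
With the step size in \eqref{eq:params}, this is $\tilde O(L\tau^2\sqrt{dHT})=\tilde O(L\tau^{5/2}\sqrt{dT})$.

For the running time, subgradients again come from the chain rule, and the update has a closed form. Let $W_{ij}:=\exp(-\eta\sum_{s<t}(g_s)_{ij})$ and $Z_j:=\sum_iW_{ij}$, and let $Z$ be the geometric mean of $Z_1,\dots,Z_n$. Then $(M_t)_{ij}=aW_{ij}/Z_j$, where $a$ is the point of $[a_0,\aub]$ nearest to $Z/(1+Z)$.
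\end{proof}

\section{Proof of the Lower Bound}\label{app:lb}

The system is a pipeline with three stages. The control sends individuals to the first stage, and all others advance until they reach the third. The mass in the second stage is then quadratic in the levels.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let
\[
A=\begin{pmatrix}0&0&0\\1&0&0\\0&1&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&1&1\\0&0&0\\0&0&0\end{pmatrix},\qquad x_1=e_3 .
\]
For $K=bI$ with $b\in[\alb,\aub]$, the matrix $\BA_K$ acts as $(1-b)A$ on vectors with zero sum. Since $A^2=e_3\one^\top$, we get $\delta(\BA_K^2)=0$, and so $bI\in\mathcal K_2$.

Write $[\alb,\aub]=[m-h,m+h]$. Let $\alpha_t:=\|u_t\|$ be the controller's levels, with $\alpha_0:=0$, and define
\[
c_t(x,u):=x(2)+(\alpha_{t-1}+m-1)\,\one^\top u .
\]
This cost is linear and $1$-Lipschitz. Consider any trajectory, with levels $b_1,\dots,b_T$ and $b_0:=0$. It has $x_t(1)=b_{t-1}$ and $x_{t+1}(2)=b_{t-1}(1-b_t)$. Its total cost is therefore
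\[
\sum_{t=1}^{T-1}b_{t-1}(1-b_t)+\sum_{t=1}^T(\alpha_{t-1}+m-1)b_t
=\sum_{t=1}^T(\alpha_{t-1}-b_{t-1}+m)b_t+(1-b_{T-1})(1-b_T)-1 .
\]
Let $S:=\sum_{t=1}^{T-1}\alpha_t$. The controller has $b_t=\alpha_t$, so it pays at least $mS-1$. The policy $bI$ pays
\[
bS+Tb(m-b)-2b(1-b)\le bS+Tb(m-b).
\]
The average of the right side over $b=m-h$ and $b=m+h$ is $mS-h^2T$. One of these two policies thus pays at most $mS-h^2T$, and the regret is at least $h^2T-1$.

For a deterministic controller the whole interaction can be simulated beforehand. This yields a fixed cost sequence on which it has the same regret.
\end{proof}

In this example, for $t\ge3$ and $a=\|M\|$, we have $\ell_t(M)=a(1-a)+(\alpha_{t-1}+m-1)a$, which is strictly concave in $a$. The original proof breaks down where it applies the regret bound of mirror descent to these losses.

\end{document}
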